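\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs,enumerate}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\eps}{\varepsilon}
\let\doendproof\endproof
\renewcommand\endproof{~\hfill\qed\doendproof}

\begin{document}
\title{Approximating the Core of \\ Additive Hedonic Games Is $\Sigma_2^p$-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Deciding whether an additive hedonic game has a core-stable partition is known to be $\Sigma_2^p$-complete. We show that this hardness survives strong relaxations of stability. There is a constant $c>0$ such that, for every sufficiently large $\Delta$, the following two cases are $\Sigma_2^p$-hard to distinguish in symmetric games with $n$ agents, degree at most $\Delta$, and integer valuations in $[-\Delta,\Delta]$. In the first, the strict core is non-empty. In the second, every partition is blocked by a coalition whose members all improve by a factor greater than $\Delta^c$, even if any $n/\Delta$ agents are barred from deviating. The factor is best possible up to the value of $c$. Without a degree bound, hardness holds for a factor $n^c$. For dichotomous preferences and every $\eps>0$, we show that it is $\Sigma_2^p$-hard to distinguish games with a non-empty strict core from games in which no subgame on at least $\eps n$ agents has one, even if the degree is bounded in terms of $\eps$.
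\end{abstract}

\section{Introduction}

Consider a population that has to be divided into teams, where each person cares only about who her teammates are. This is a \emph{hedonic game} \cite{BKS,BJ}. A division is in the \emph{core} if no group could make all of its members better off by leaving to form a team. It is in the \emph{strict core} if no group could make one member better off without harming another.

Such divisions need not exist, and it is very hard to tell whether they do. In an \emph{additive} game, an agent's utility is the sum of the values she assigns to her teammates. Woeginger \cite{Woeginger} proved that core existence is $\Sigma_2^p$-complete for these games. Peters \cite{Peters} proved the same for the strict core, and showed that both problems remain hard when valuations are \emph{symmetric} and the game is \emph{sparse}, with each agent caring about at most ten others. He also settled the strict core for \emph{dichotomous} preferences. Thus, unless the polynomial hierarchy collapses, polynomially many calls to a SAT solver do not suffice to find a stable partition, even in very restricted games.

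If restricting the game does not help, one can relax the solution concept. Leaving a team takes effort, so we might ignore a deviation unless it multiplies the utility of every participant by more than some factor $\alpha$ \cite{FMM}. We might also give up on a few agents, by removing them or paying them to stay. The reduction of Peters is sensitive to both relaxations. Its decisive deviation raises some utilities only from 30 to 31, and it runs along a cycle of agents, any one of whom can stop it. This leaves open whether $\Sigma_2^p$-hardness is merely the price of insisting on exact stability.

In this paper we show that it is not. Our main result (Theorem~\ref{thm:additive}) is a gap theorem for symmetric additive games. For every $\alpha$, it is $\Sigma_2^p$-hard to tell games with a strict-core-stable partition from games in which every partition admits a deviation by a factor $\alpha$, even after a $1/\poly(\alpha)$ fraction of the agents has been barred from deviating. The degree and the valuations are at most $\poly(\alpha)$. In terms of the degree $\Delta$, the hard factor is $\Delta^c$ for a small constant $c>0$, whereas a greedy matching always achieves the factor $\Delta$. So, in the worst case, a SAT solver can at best improve the exponent achieved by a greedy matching, even when an exactly stable partition is promised.

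We begin with dichotomous games, where the ideas are easier to see. There, for every $\eps>0$ and a degree bound depending on $\eps$, the strict core remains $\Sigma_2^p$-hard even if all but an $\eps$-fraction of the agents may be removed (Theorem~\ref{thm:boolean}). In both reductions, an expander graph takes the place of the cycle.

\section{Preliminaries}

A \emph{hedonic game} consists of a set $N$ of $n$ agents, where agent $i$ has a utility $u_i(S)$ for each coalition $S\ni i$. For a partition $\pi$ of $N$, let $\pi(i)$ be the coalition containing $i$, and write $u_i(\pi)=u_i(\pi(i))$. A non-empty coalition $S$ \emph{blocks} $\pi$ if $u_i(S)>u_i(\pi)$ for all $i\in S$. It \emph{weakly blocks} $\pi$ if $u_i(S)\ge u_i(\pi)$ for all $i\in S$, with at least one strict inequality. A partition is \emph{core-stable} if nothing blocks it, and \emph{strict-core-stable} if nothing weakly blocks it. A \emph{subgame} is obtained by deleting agents and keeping the utilities of the remaining coalitions.

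In a \emph{Boolean hedonic game} \cite{AHLW}, each agent has a \emph{goal}, a propositional formula whose atoms are agents. She is \emph{happy} (utility 1) in the coalitions that satisfy her goal, and \emph{unhappy} (utility 0) in the others. The \emph{degree} of the game is the largest number of agents mentioned in a goal.

In an \emph{additive hedonic game}, $u_i(S)=\sum_{j\in S\setminus\{i\}}v_i(j)$ for integer valuations $v_i(j)$. The game is \emph{symmetric} if $v_i(j)=v_j(i)$ for all $i,j$. Its \emph{degree} is the largest number of non-zero valuations of an agent. For $\alpha\ge1$, a coalition $S$ \emph{$\alpha$-blocks} $\pi$ if it blocks $\pi$ and $u_i(S)>\alpha\,u_i(\pi)$ for all $i\in S$. A partition is \emph{$\alpha$-stable} if nothing $\alpha$-blocks it. Thus 1-stability is core stability, and the notion weakens as $\alpha$ grows. An agent with negative utility $\alpha$-blocks on her own. We write
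\[
w(S)=\sum_{i\in S}u_i(S)\qquad\text{and}\qquad u_\pi(S)=\sum_{i\in S}u_i(\pi).
\]

We will find blocking coalitions through a weighted form of the familiar fact that a graph of large average degree has a subgraph of large minimum degree.

\begin{lemma}\label{lem:peel}
Let $a_{ij}=a_{ji}$ and $p_i$ be real numbers for $i,j\in S$, with $a_{ii}=0$. If $\sum_{i,j\in S}a_{ij}>2\sum_{i\in S}p_i$, then there is a non-empty $T\subseteq S$ with $\sum_{j\in T}a_{ij}>p_i$ for all $i\in T$.

In particular, in a symmetric additive game, if $u_i(\pi)\ge0$ for all $i\in S$ and $w(S)>2\alpha\,u_\pi(S)$, then some subset of $S$ $\alpha$-blocks $\pi$.
\end{lemma}
\begin{proof}
Take a minimal $T\subseteq S$ that satisfies the assumed inequality. It is non-empty. Removing $i$ lowers the left side by $2\sum_{j\in T}a_{ij}$ and the right side by $2p_i$, and it makes the inequality false. For the second claim, put $p_i=\alpha\,u_i(\pi)$.
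\end{proof}

Two cases are \emph{$\Sigma_2^p$-hard to distinguish} if every language in $\Sigma_2^p$ has a polynomial-time reduction that sends its members to the first case and all other strings to the second. We write $\poly(r)$ for a quantity bounded by a fixed polynomial in $r$, independently of the size of the input.

\section{Related Work}

The closest work is that of Woeginger \cite{Woeginger} and Peters \cite{Peters}. Since the utilities in Peters' games are bounded integers, his result already gives hardness of $\alpha$-stability for $\alpha$ very close to 1. Later work has placed other restrictions on the game. Ohta et al.\ \cite{Ohta} obtain $\Sigma_2^p$-hardness with three valuation levels. Hanaka, K\"ohler and Lampis \cite{HKL} obtain it for graphs of bounded vertex cover number. These results concern exact stability.

Multiplicative relaxations were introduced by Fanelli, Monaco and Moscardelli \cite{FMM} under the name \emph{improvement core}. They show that the factor 2 can always be achieved in symmetric fractional hedonic games, where utilities are averages. Demeulemeester and J.~Peters \cite{DP} bound the factor achieved by partitions that are stable against small coalitions, in a class that includes symmetric additive games. Our Proposition~\ref{prop:greedy} is an easy observation of that kind. Fioravanti et al.\ \cite{FFKV} study a different relaxation, which limits the proportion of coalitions that block. NP-hardness of approximation is known for almost stable roommate matchings \cite{ABM} and for welfare in additive games \cite{BCS}. We know of no published $\Sigma_2^p$-hardness result for the core of symmetric additive games that allows large factors, or that tolerates a constant fraction of exempt agents in sparse games.

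Hardness of approximation above NP goes back to Condon et al.\ \cite{CFLS} and Ko and Lin \cite{KL}; Umans \cite{Umans} obtained polynomial factors for several $\Sigma_2^p$ problems. Our starting point is a theorem of Haviv, Regev and Ta-Shma \cite{HRT}. We amplify its gap by walks on expanders, following Alon et al.\ \cite{AFWZ}. We represent partial assignments by agents that conflict when they disagree, following Feige et al.\ \cite{FGLSS}. From Peters \cite{Peters} we take the idea that the partition encodes the existential variables through the agents it leaves dissatisfied, while a blocking coalition encodes the universal ones. The sponsors in Section~\ref{sec:additive} adapt his variable gadget.

\section{A Useful Gap Problem}

Haviv, Regev and Ta-Shma \cite{HRT} proved that there are constants $\gamma>0$ and $B_0$ for which the two cases of the following problem are $\Sigma_2^p$-hard to distinguish. (They state this as $\Pi_2^p$-hardness, with the cases exchanged.)

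\medskip\noindent
\rule{\textwidth}{0.8pt}
\textbf{GAP $\boldsymbol{\exists\forall}$-3CNF}\\[-6pt]
\rule{\textwidth}{0.5pt}
\textbf{Instance:} A 3CNF formula $\phi(x,y)$ in two vectors of variables, in which every variable occurs at most $B_0$ times.\\
\textbf{Yes:} There is an $x$ such that every $y$ satisfies at most a $1-\gamma$ fraction of the clauses.\\
\textbf{No:} For every $x$ there is a $y$ that satisfies all clauses.\\[-6pt]
\rule{\textwidth}{0.8pt}
\medskip

We need a larger gap, together with a graph on the constraints. A \emph{test} $\tau$ reads a set $X_\tau$ of $x$-variables and a set $Y_\tau$ of $y$-variables, and \emph{accepts} some of their assignments. An \emph{$r$-test system} is a list $V$ of tests together with an integer $d\ge1$ and integers $h(\tau,\tau')=h(\tau',\tau)\ge0$, where $h(\tau,\tau)=0$, such that:
\begin{itemize}
\item each test reads $O(\log r)$ variables, and each variable is read by at most $\poly(r)$ tests;
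\item $\sum_{\tau'}h(\tau,\tau')\le d\le\poly(r)$ for every $\tau$;
\item for every $A\subseteq V$, the sum $h(A)=\sum_{\tau,\tau'\in A}h(\tau,\tau')$ satisfies
\begin{equation}\label{eq:mix}
\left|\,h(A)-\frac{d|A|^2}{|V|}\,\right|\le\frac{d|A|}{r}.
\end{equation}
\end{itemize}
Two partial assignments \emph{disagree} if they give different values to a common variable. Otherwise they \emph{agree}.

\begin{proposition}\label{prop:tests}
Given an instance $\phi$ of \textup{GAP $\exists\forall$-3CNF} and an integer $r\ge2$, one can construct an $r$-test system in time polynomial in $|\phi|$ and $r$, with the following properties.
\begin{enumerate}[(i)]
\item If $\phi$ is a yes-instance, there is an $x$ such that, for every $y$, every set $A$ of tests accepting $(x,y)$ has $h(A)\le 2d|A|/r$.
\item If $\phi$ is a no-instance, then for every $x$ there is a $y$ such that all tests accept $(x,y)$.
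\end{enumerate}
\end{proposition}
\begin{proof}
Call a $D$-regular multigraph on $m$ vertices a \emph{$\lambda$-expander} if all its eigenvalues other than the first have absolute value at most $\lambda D$. We use three standard facts.
\begin{itemize}
\item For all $m$ and $0<\lambda<1$, a $\lambda$-expander of degree $\poly(1/\lambda)$ can be built in time polynomial in $m$ and $1/\lambda$. One can take powers of the constant-degree graphs of Alon \cite{Alon}, and complete graphs with loops when $m$ is small.
\item For each vertex set $A$, the entries of the adjacency matrix in $A\times A$ sum to $D|A|^2/m$, up to an error of $\lambda D|A|$ \cite{HLW}.
\item At most a fraction $(|A|/m+\lambda)^\ell$ of the walks with $\ell$ steps stay in $A$ \cite{AFWZ,HLW}.
\end{itemize}

Put a $(\gamma/2)$-expander of constant degree $D$ on the clauses. Choose $\ell=O(\log r)$ with $(1-\gamma/2)^\ell\le1/r$. For each walk with $\ell$ steps, create $3r$ identical tests, which accept if all clauses on the walk are satisfied. A test reads at most $3(\ell+1)$ variables, and a clause lies on at most $(\ell+1)D^\ell=\poly(r)$ walks. Property (ii) is immediate.

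Next put a $1/(3r)$-expander of degree $d=\poly(r)$ on $V$. Let $h$ be its adjacency matrix with the diagonal set to zero. Since $|V|\ge3r$, the second fact shows that each deleted entry was at most $2d/(3r)$. Applying the same fact to $A$ gives \eqref{eq:mix}.

In a yes-instance, the third fact shows that for a suitable $x$ and every $y$, at most $|V|/r$ tests accept. Together with \eqref{eq:mix}, this gives (i).
\end{proof}

\section{Strict Core of Subgames for Boolean Hedonic Games}

Boolean hedonic games always have a non-empty core \cite{AHLW}, so for them we consider the strict core. The relaxation is to delete agents until a stable partition exists.

\begin{theorem}\label{thm:boolean}
For every $0<\eps<1$ there is a $\Delta$ such that, for Boolean hedonic games of degree at most $\Delta$, it is $\Sigma_2^p$-hard to distinguish games that have a strict-core-stable partition from games in which no subgame with at least $\eps n$ agents has one.
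\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:tests} with a fixed $r>10/\eps$. Two distinct tests are \emph{neighbours} if they share a variable or have $h(\tau,\tau')>0$. Each test $\tau$ has a \emph{block} consisting of the following agents:
\begin{itemize}
\item the \emph{staff}: a \emph{checker}, a \emph{rebel}, a \emph{flag} for each assignment $\xi$ of $X_\tau$, and a \emph{bit agent} for each variable in $Y_\tau$;
\item a \emph{selector} for each variable in $X_\tau$;
\item a linearly ordered \emph{crowd}.
\end{itemize}
We choose the crowds so that all blocks have the same constant size $R$, with at most $\eps R/2-2$ agents of each block outside its crowd.

A coalition $T$ defines assignments $\xi_\tau(T)$ of $X_\tau$ and $\eta_\tau(T)$ of $Y_\tau$: a variable is true if its selector or bit agent in the block of $\tau$ belongs to $T$. We call $T$ a \emph{home} of $\tau$ if it contains the whole staff of $\tau$ and no agent from the block of a neighbour. We call $T$ a \emph{revolt} at $\tau$ if
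\begin{itemize}
\item it contains the checker of $\tau$, and a flag $\xi$ of $\tau$ such that $\tau$ accepts $(\xi,\eta_\tau(T))$;
\item $\eta_\tau(T)$ agrees with $\eta_{\tau'}(T)$ for every neighbour $\tau'$ whose checker is in $T$;
\item the sum of $h(\tau,\tau')$ over these neighbours exceeds $2d/r$.
\end{itemize}
The agents of $\tau$ are happy in the following coalitions $T$:
\begin{itemize}
\item the checker, in a home of $\tau$ or a revolt at $\tau$;
\item the flag $\xi$, in a home of $\tau$ with $\xi_\tau(T)\ne\xi$;
\item the rebel, in a revolt at $\tau$, or if $T$ contains a flag of $\tau$ and a flag of a neighbour that disagree;
\item a crowd agent, in a home of $\tau$, or if $T$ meets the block in exactly herself and one later crowd agent.
\end{itemize}
Selectors and bit agents are never happy. Each goal refers only to a block and its neighbours, so the degree and the size of the goals are bounded in terms of $\eps$.

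\medskip\noindent
\emph{Yes-instances.} Take $x$ from Proposition~\ref{prop:tests}(i). Call a flag \emph{true} if it agrees with $x$, and \emph{false} otherwise. For each test, let $\pi$ contain the home consisting of its staff, its crowd, and the selectors that encode $x$. The other selectors are alone. Then checkers, crowd agents and false flags are happy. Suppose that $S$ weakly blocks $\pi$. An agent who gains is a true flag or a rebel.

If the true flag of $\tau$ gains, then $S$ is a home of $\tau$ and the flag $\xi_\tau(S)$ is false. That flag belongs to $S$ and loses, which is impossible. Next, $S$ can contain a false flag of $\tau$ only if it is a home of $\tau$. So if $S$ contains flags of two neighbours, both are true, and they agree. Hence a rebel gains through a revolt.

Let $A\ne\emptyset$ be the set of tests at which $S$ is a revolt, and let $\tau\in A$. Then $S$ is not a home of $\tau$, so the flag of $\tau$ in $S$ is true. Nor is $S$ a home of a neighbour of $\tau$. Since checkers must stay happy, every neighbour whose checker is in $S$ belongs to $A$. It follows that $h(A)>2d|A|/r$. But the assignments $\eta_\tau(S)$ for $\tau\in A$ agree pairwise, so they extend to a $y$ such that all tests in $A$ accept $(x,y)$. This contradicts the choice of $x$.

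\medskip\noindent
\emph{No-instances.} Suppose that $\pi$ is strict-core-stable in a subgame with at least $\eps n$ agents. Each crowd has at most one unhappy member, since two would weakly block as a pair. If $\pi$ has no home of $\tau$, every happy member of its crowd is paired with a different unhappy one. So at most two members of that crowd are in the subgame, and at most $\eps R/2$ members of the block. Therefore the set $U$ of tests with a home in $\pi$ has size at least $\eps|V|/2$.

For $\tau\in U$, the rebel and exactly one flag are unhappy. Any two of these flags agree, since otherwise they would weakly block together with the rebel of either test. Extend them to an assignment $x$, and choose $y$ such that all tests accept. By \eqref{eq:mix},
\[
h(U)\ge d|U|(\eps/2-1/r)>4d|U|/r.
\]
Lemma~\ref{lem:peel} gives a non-empty $A\subseteq U$ with $\sum_{\tau'\in A}h(\tau,\tau')>2d/r$ for every $\tau\in A$. Let $S$ contain, for each $\tau\in A$, the checker, the rebel, the unhappy flag, and the bit agents that encode $y$. These agents all lie in homes, so they are in the subgame. The coalition $S$ is a revolt at every test of $A$. Its checkers stay happy, its rebels gain, and its other members were unhappy in $\pi$. So $S$ weakly blocks, a contradiction.
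\end{proof}

The degree has to grow as $\eps$ shrinks. In a game of degree $\Delta$ there are at least $n/(2\Delta+1)$ agents none of whom mentions another, and every partition of these agents is strict-core-stable in their subgame.

\section{Approximate Core for Additive Hedonic Games}\label{sec:additive}

We now turn to our main result.

\begin{theorem}\label{thm:additive}
There is a constant $\kappa$ with the following property. Given an instance $\phi$ of \textup{GAP $\exists\forall$-3CNF} and an integer $\alpha\ge2$, one can construct, in time polynomial in $|\phi|$ and $\alpha$, a symmetric additive game with $n$ agents, degree at most $\alpha^\kappa$, and valuations in $[-\alpha^\kappa,\alpha^\kappa]$, such that:
\begin{enumerate}[(i)]
\item if $\phi$ is a yes-instance, the game has a strict-core-stable partition;
\item if $\phi$ is a no-instance, then for every partition $\pi$ and every set $Z$ of at most $n/\alpha^\kappa$ agents, some coalition disjoint from $Z$ $\alpha$-blocks $\pi$.
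\end{enumerate}
\end{theorem}

The main obstacle is that a valuable blocking coalition could simply be included in the partition. To prevent this, we put each of its potential members in charge of a small game that has no $\alpha$-stable partition in her absence. Symmetry makes such games awkward to build, since large positive valuations tend to create stable pairs. We use valuations that nearly cancel, obtained by the usual device of enforcing linear equations through quadratic penalties. We do not optimise the exponents.

\begin{lemma}\label{lem:unstable}
For every integer $\alpha\ge2$ one can construct, in time $\poly(\alpha)$, a symmetric additive game $\Gamma_\alpha$ that has no $\alpha$-stable partition. Its number of agents and its valuations are at most $\poly(\alpha)$ in absolute value.
\end{lemma}

The game has one big project and many small ones, and the value of a project grows quadratically with its scale. The big project needs agents from every one of many groups. Each small project needs just one of these groups, but all small projects compete for a common group $C$. If the small projects all run at a small scale, then $C$ is poor and can team up with the worst-paid group. If one of them runs at a large scale, it leaves many agents of the big project idle, and these can outbid it.

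\begin{proof}
Put $\mu=1/(10\alpha)$ and
\begin{gather*}
L=2500\alpha^3,\qquad K=20\alpha L,\qquad k=120\alpha(K+1),\\
M=2Lk^2,\qquad s=2Kk^2,\qquad m=20\alpha(K+1)MKs.
\end{gather*}
The agent set $N$ consists of groups $F,C,E_1,\dots,E_K,G_1,\dots,G_K$ of $m$ agents each. With $n_0=(2K+2)m$, we have
\begin{equation}\label{eq:par}
2L/K=\mu,\qquad n_0/k=\mu m/6,\qquad MKs\,n_0=\mu m^2.
\end{equation}
For a coalition $T$, let $f,c,e_l,g_l$ count its members in the respective groups. Its \emph{imbalances} are the $K+1$ numbers $c-\sum_l g_l$ and $e_l-f-g_l$. Define
\[
Q(T)=Lf^2+\sum_l g_l^2-M\Big(c-\sum_l g_l\Big)^2-M\sum_l(e_l-f-g_l)^2.
\]
Expanding gives $Q(T)=\sum_{i,j\in T}q_{ij}$ for symmetric integers $q_{ij}$ that depend only on the groups of $i$ and $j$. They satisfy $|q_{ij}|\le MK$. The diagonal entries are $L-MK$, $-M$ and $1-2M$, all negative.

For $i\ne j$ set $v_i(j)=q_{ij}$, except that valuations between $F$ and $C\cup G_1\cup\dots\cup G_K$ are $-MKn_0$. Call a coalition \emph{mixed} if it contains such an exceptional pair. Some member of a mixed coalition has negative utility. Every other coalition satisfies
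\begin{equation}\label{eq:Q}
Q(T)\le w(T)\le Q(T)+MK|T|.
\end{equation}

Let $\pi$ be a partition. We may assume that no utility is negative, so no coalition of $\pi$ is mixed. Call $T\in\pi$ \emph{large} if $|T|\ge s$, and \emph{small} otherwise. Since $w(T)\ge0$, \eqref{eq:Q} shows that the squared imbalances of a large $T$ sum to at most
\[
L|T|^2/M+K|T|\le|T|^2/k^2.
\]
Each imbalance is thus at most $|T|/k$ in absolute value. By \eqref{eq:par}:
\begin{quote}
$(*)$ For each of the $K+1$ imbalances, its absolute values in the large coalitions sum to at most $\mu m/6$.
\end{quote}
In particular, the large coalitions together contain at most $m+\mu m/6\le2m$ agents of $G_1\cup\dots\cup G_K$.

Let $R$ be the union of the large coalitions that meet $F$. It is disjoint from $C$ and from every $G_l$. Let $g^*$ be the largest value of any $g_l$ in a large coalition, or $0$ if there is none. For $T\in\pi$ we have
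\[
w(T)\le
\begin{cases}
MKs|T| & \text{if $T$ is small,}\\
g^*\sum_l g_l+MK|T| & \text{if $T$ is large and outside $R$,}\\
Lf^2+MK|T| & \text{if $T\subseteq R$.}
\end{cases}
\]
Summing these bounds and using \eqref{eq:par} gives
\begin{equation}\label{eq:budget}
u_\pi(N\setminus R)\le2g^*m+\mu m^2\le3m^2,
\qquad u_\pi(N)\le(L+3)m^2\le2Lm^2.
\end{equation}

\emph{Case 1: $g^*\le\mu m$.} By \eqref{eq:budget}, $u_\pi(C)\le3\mu m^2$, and some $l$ has $u_\pi(E_l\cup G_l)\le2Lm^2/K=\mu m^2$. The coalition $S=C\cup E_l\cup G_l$ is not mixed, and its imbalances are zero. Hence
\[
w(S)\ge m^2>8\alpha\mu m^2\ge2\alpha\,u_\pi(S).
\]

\emph{Case 2: $g^*>\mu m$.} Take a large coalition with $g_l>\mu m$. It has $f=0$, so it lies outside $R$. By $(*)$ it contains at least $5\mu m/6$ agents of $E_l$. Since $R$ avoids all groups $G_j$, $(*)$ also shows that $|R\cap E_j|$ and $|R\cap F|$ differ by at most $\mu m/6$ for every $j$. So at least $4\mu m/6$ agents of $F$ lie outside $R$, and at least $\mu m/2$ agents of each $E_j$ do.

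Let $S\subseteq N\setminus R$ consist of exactly $\mu m/2$ agents from each of $F,E_1,\dots,E_K$; this number is an integer. Again $S$ is not mixed and its imbalances are zero. By \eqref{eq:budget},
\[
w(S)\ge L\mu^2m^2/4>6\alpha m^2\ge2\alpha\,u_\pi(S).
\]
In both cases, Lemma~\ref{lem:peel} gives a coalition that $\alpha$-blocks $\pi$.
\end{proof}

\begin{proof}[of Theorem~\ref{thm:additive}]
Apply Proposition~\ref{prop:tests} with $r=20\alpha$. Let $n_0$ be the number of agents of $\Gamma_\alpha$, and let $W=\max_i\sum_j|v_i(j)|$ in that game. Put
\[
B=d(2W+1),\qquad b=Bn_0,\qquad\omega=5\alpha n_0(2W+1),
\]
so that $\omega d=5\alpha b$.

A \emph{slot} is a pair $(\tau,\eta)$, where $\tau$ is a test and $\eta$ is an assignment of $Y_\tau$. Writing $q=2^{|X_\tau|}$, we give the slot the following agents:
\begin{itemize}
\item A \emph{candidate} $(\tau,\xi,\eta)$ for each assignment $\xi$ of $X_\tau$. We number the candidates $a_1,\dots,a_q$. A candidate is \emph{accepted} if $\tau$ accepts $(\xi,\eta)$.
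\item For each candidate, a copy of $\Gamma_\alpha$, whose agents are her \emph{guards}.
\item For each $j=1,\dots,q-1$, a \emph{couple} of \emph{sponsors} $p_j,p_j'$.
\end{itemize}
For candidates $(\tau,\xi,\eta)$ and $(\tau',\xi',\eta')$ in different slots, the first applicable line below gives their valuation for each other:
\[
\begin{cases}
\alpha b+1 & \text{if $\xi$ and $\xi'$ disagree,}\\
-\infty & \text{if $\eta$ and $\eta'$ disagree,}\\
\omega\,h(\tau,\tau') & \text{if both are accepted,}\\
0 & \text{otherwise.}
\end{cases}
\]
Two candidates with a positive valuation are \emph{contacts}. Let $P$ be one more than the largest total valuation that a candidate has for her contacts. Table~\ref{tab:val} gives the remaining valuations.

\begin{table}[t]
\centering
\begin{tabular}{l@{\qquad}r}
\toprule
Pair of agents & Valuation\\
\midrule
two guards of the same candidate & as in $\Gamma_\alpha$\\
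a candidate and one of her guards & $B$\\
$p_j$ and $p_j'$ & $\alpha(2P+1)+1$\\
$p_j$ and $a_j$; \ $p_j'$ and $a_{j+1}$ & $P+1$\\
$p_j'$ and $a_j$; \ $p_j$ and $a_{j+1}$ & $P$\\
two candidates of the same slot & $-\infty$\\
a guard or sponsor of a slot, and & \\
\quad a contact of any candidate of that slot & $-\infty$\\
\bottomrule
\end{tabular}
\medskip
\caption{The remaining valuations. They are symmetric, and all unspecified values are 0.}
\label{tab:val}
\end{table}

Agents with valuation $-\infty$ are \emph{enemies}. The symbol stands for $-J-1$, where $J$ is the largest sum of positive valuations of any agent. So an agent who is with an enemy has negative utility. Guards of the same candidate are never enemies.

A test has $\poly(\alpha)$ candidates. It shares a variable with, or has positive $h$-value to, at most $\poly(\alpha)$ tests, and non-zero valuations between different tests occur only in these cases. Hence the degree, the valuations and the number of agents per test are all at most $\poly(\alpha)$. Choose $\kappa$ so that the first two are at most $\alpha^\kappa$ in absolute value and the third is at most $\alpha^\kappa/4$.

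\medskip\noindent
(i) Take $x$ from Proposition~\ref{prop:tests}(i). Each slot has exactly one candidate $a_t$ whose $\xi$ agrees with $x$. Call her \emph{true} and the others \emph{false}. The partition $\pi$ has one coalition for each candidate, containing her and all her guards. For $j<t$ we add couple $j$ to the coalition of $a_j$, and for $j>t$ we add couple $j-1$ to it. True candidates get utility $b$, false candidates get $b+2P+1$, and guards get at least $B-W>W$. All utilities are positive.

Let $S$ be a coalition in which nobody is worse off than in $\pi$. We show that nobody in $S$ is better off. Note that $S$ contains no enemies, and hence at most one candidate per slot.

\emph{Sponsors.} Suppose that $S$ contains a member of couple $j$ of some slot. To match her utility in $\pi$ she needs her partner and one of $a_j,a_{j+1}$. The partners rank these two candidates in opposite ways. So the candidate must be the one they have in $\pi$, and both sponsors are indifferent. It follows that if a candidate $a$ is in $S$, then all sponsors of her slot who are in $S$ belong to $\pi(a)$.

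\emph{Guards.} Suppose that $S$ contains a guard of $a$. Without $a$ the guard gets at most $W$, so $a\in S$. The contacts of $a$ are enemies of the guard, so none is in $S$. Thus every member of $S$ whom $a$ values positively belongs to $\pi(a)$. As $a$ values all other members of $\pi(a)$ positively, we get $\pi(a)\subseteq S$. Hence $a$ and all her guards are indifferent.

\emph{Other candidates.} Let $S'$ be the set of candidates in $S$ none of whose guards is in $S$. It remains to show that $S'$ is empty. A false candidate in $S'$ would get at most $2P+1$: if one of her sponsors is present then no contact is, and otherwise she gets less than $P$. So all members of $S'$ are true, and no sponsor of their slots is in $S$. By the previous paragraph, their contacts in $S$ also belong to $S'$. Therefore $u_a(S')=u_a(S)\ge b$ for each $a\in S'$.

The members of $S'$ agree on the $x$-variables. Since they are not enemies, they also agree on the $y$-variables. In particular they belong to distinct tests, which form a set $A$. Each is accepted, since her utility is positive. Extend their assignments to a $y$; then all tests in $A$ accept $(x,y)$. By the choice of $x$,
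\[
b|A|\le w(S')=\omega\,h(A)\le\frac{2\omega d}{r}|A|=\frac b2|A|.
\]
Hence $A$ and $S'$ are empty, and $\pi$ is strict-core-stable.

\medskip\noindent
(ii) Suppose that $|Z|\le n/\alpha^\kappa$, and that no coalition disjoint from $Z$ $\alpha$-blocks $\pi$. Then agents outside $Z$ have non-negative utility, so none of them is with an enemy. Let $U$ be the set of tests with no agent in $Z$. Since $|Z|\le|V|/4$, we have $|U|\ge3|V|/4$.

We claim that every slot of a test in $U$ has a candidate with utility at most $b$. Let $a$ be any candidate of such a slot. If $\pi(a)$ contained none of her guards, the guards would have the same utilities as in the partition that $\pi$ induces on their copy of $\Gamma_\alpha$. By Lemma~\ref{lem:unstable}, some of them would $\alpha$-block. So $\pi(a)$ contains one of her guards, and hence none of her contacts.

Also, each couple of the slot is together in $\pi$. Otherwise both partners would have utility at most $2P+1$, and would $\alpha$-block as a pair. The $q$ candidates of the slot lie in different coalitions, and there are only $q-1$ couples. So some candidate is with no sponsor of the slot. Only her guards contribute positively to her utility, which is therefore at most $b$. This proves the claim.

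Choose one such candidate in every slot of every test in $U$. If two chosen candidates disagreed on an $x$-variable, they would each get $\alpha b+1$ as a pair, and would $\alpha$-block. So their assignments $\xi$ extend to a common $x$. By Proposition~\ref{prop:tests}(ii), there is a $y$ such that all tests accept $(x,y)$.

Let $S$ contain, for each $\tau\in U$, the chosen candidate of the slot $(\tau,y|_{Y_\tau})$. These candidates are accepted and agree on all variables. By \eqref{eq:mix},
\[
w(S)=\omega\,h(U)\ge\omega d|U|\Big(\frac34-\frac1r\Big)\ge\frac52\alpha b|U|>2\alpha\,u_\pi(S).
\]
By Lemma~\ref{lem:peel}, a subset of $S$ $\alpha$-blocks $\pi$. It is disjoint from $Z$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:main}
There is a constant $c>0$ such that the following hold for symmetric additive hedonic games.
\begin{enumerate}[(a)]
\item Fix a sufficiently large $\Delta$, and consider games of degree at most $\Delta$ with valuations in $[-\Delta,\Delta]$. It is $\Sigma_2^p$-hard to distinguish games with a strict-core-stable partition from games in which, for every partition and every set of at most $n/\Delta$ agents, some $\Delta^c$-blocking coalition avoids that set.
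\item With no degree bound, and valuations polynomial in $n$, it is $\Sigma_2^p$-hard to distinguish games with a strict-core-stable partition from games with no $n^c$-stable partition.
\item For every fixed rational $\alpha\ge1$, deciding whether an $\alpha$-stable partition exists is $\Sigma_2^p$-complete, even if the degree and the valuations are bounded by a constant depending on $\alpha$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), let $\Delta\ge2^\kappa$ and use $\alpha=\lfloor\Delta^{1/\kappa}\rfloor\ge\Delta^{1/(2\kappa)}$. For (b), use $\alpha=|\phi|+2$; then $\alpha\le n\le\alpha^{\kappa'}$ for a constant $\kappa'$. Take $c=\min\{1/(2\kappa),1/\kappa'\}$. For (c), hardness follows by applying the theorem with $\lceil\alpha\rceil+1$. Membership holds because we can check in polynomial time whether a given coalition $\alpha$-blocks a given partition.
\end{proof}

The set $Z$ covers several ways of intervening in a game. In a no-instance there is still no $\alpha$-stable partition after deleting $n/\alpha^\kappa$ agents: place the deleted agents in singletons and let $Z$ consist of them. The same holds after paying that many agents to stay, or changing their valuations arbitrarily, since the utilities of the other agents are unaffected.

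There is also a consequence for search. Consider the games of Corollary~\ref{cor:main}(a). Suppose that a polynomial-time algorithm with a SAT oracle could, whenever the strict core is non-empty, find a partition and at most $n/\Delta$ agents that meet all its $\lfloor\Delta^c\rfloor$-blocking coalitions. One more oracle call would check its answer and distinguish the two cases. This would give $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$.

Finally, the factors $\Delta^c$ and $n^c$ can be improved only in the exponent.

\begin{proposition}\label{prop:greedy}
Every symmetric additive game of degree at most $\Delta$, where $\Delta\ge1$, has a $\Delta$-stable partition, and one can be found in polynomial time.
\end{proposition}
\begin{proof}
Repeatedly match the two unmatched agents with the largest positive valuation, and leave the remaining agents alone. No utility is negative, so a blocking coalition $S$ contains a pair with positive valuation. Let $v$ be the largest valuation within $S$. By the greedy rule, one agent of a pair attaining $v$ has utility at least $v$ in the matching. In $S$ she gets at most $\Delta v$, so $S$ does not $\Delta$-block.
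\end{proof}

\section{Conclusions and Open Problems}

We have shown that the $\Sigma_2^p$-hardness of the core is robust. For symmetric additive games of sufficiently large constant degree $\Delta$, it persists when deviations must gain a factor $\Delta^c$ and a $1/\Delta$ fraction of the agents is exempt. For the strict core of Boolean games, it persists when any fixed fraction of the agents, short of all, may be deleted, with a degree bound depending on that fraction.

Our constant $c$ is very small and our degree bounds are large, so the results do not replace Peters' theorem for degree 10. It would be interesting to find the best exponent, and to know whether the problem stays $\Sigma_2^p$-hard all the way up to the factor at which existence is guaranteed. Our valuations also take many different values. Does hardness for every constant factor hold with symmetric valuations in $\{-1,0,1\}$?

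Theorem~\ref{thm:additive} tolerates far fewer deletions than Theorem~\ref{thm:boolean}. We leave open whether the analogue of Theorem~\ref{thm:boolean} holds for the core of symmetric additive games. Lastly, both reductions rely on expanders. It remains to be seen how much of the gap survives on graphs with small separators, such as planar graphs.

\end{document}
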